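# Black-box robustness against unknown oblivious outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study observations $Y=X+N$, where $X$ is an arbitrary vector in $[-1,1]^m$ and the noise is chosen by an adversary and then shuffled. All we know about the noise is that an $\alpha$ fraction of its entries lie in $[-1,1]$. It need not be independent, symmetric or of known distribution.

We give one polynomial-time map that turns $Y$, up to vanishing total variation error, into $X+W$, where $W$ has i.i.d. sub-Gaussian entries of scale $\tilde O(1/\alpha)$. Every algorithm for i.i.d. sub-Gaussian noise therefore becomes robust against such outliers, at the cost of one call and an unavoidable global shift. In regression with random design the shuffling is free, so this applies to every class of bounded functions.

For algorithms that need exactly Gaussian noise of scale $\tilde O(1/\alpha)$, we show that $m^{O(\log m/\log\log m)}$ calls suffice. If exponentially secure pseudorandom generators exist, this overhead is optimal up to the constant in the exponent, and without shuffling the overhead can be $\exp(m^{\Omega(1)})$.

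## 1 Introduction

Suppose that we want to recover a structured signal $X\in\mathbb R^m$ from $Y=X+N$. For Gaussian or sub-Gaussian $N$, a large collection of efficient algorithms is available. Much less is known for *oblivious outliers*, where only a small fraction $\alpha$ of the entries of $N$ is bounded. Algorithms for this model were first developed one problem at a time: for linear regression [SBRJ19, dNS21], for sparse regression and PCA [dLN+21], and for generalized linear models [DKPT23].

D'Orsi, Nasser, Novikov and Steurer [dNNS23] proposed a general principle: for signals with bounded entries, oblivious noise should be no harder than Gaussian noise of standard deviation about $1/\alpha$. They proved it for independent symmetric noise, provided that the Gaussian complexity of the signal set has a sum-of-squares certificate. Their estimator minimizes the Huber loss over a relaxation and converges at a slow rate.

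It is natural to ask whether the principle belongs to sum-of-squares or to efficient computation in general. We answer this by a reduction and matching lower bounds. Informally:

> *If the outliers are in random positions, then every algorithm for i.i.d. sub-Gaussian noise can be made robust against them, without any knowledge of their values or of the structure of the signal. For algorithms that need exactly Gaussian noise, the worst-case price is quasipolynomial. If the positions are not random, no efficient reduction exists.*

### 1.1 Results

**Model 1.1 (Shuffled oblivious noise).** Let $X\in[-1,1]^m$, and let $\eta\in\mathbb R^m$ have at least $\alpha m$ entries in $[-1,1]$. Both are unknown. We observe $Y_j=X_j+\eta_{\pi(j)}$ for $j\in[m]$, where $\pi$ is a uniformly random permutation. The noise is called *symmetric* if the entries of $\eta$ are also multiplied by independent uniform signs.

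The vector $\eta$ may depend on $X$. By conditioning, the model covers every exchangeable noise with enough small entries. In particular it covers i.i.d. noise from any unknown law with mass $2\alpha$ on $[-1,1]$.

Call a law *$\sigma$-light* if it has a density that is at most twice that of $\mathcal N(0,\sigma^2)$. Throughout, $C$ is a large absolute constant, $m$ is large, and

$$\frac{\log^C m}{\alpha}\le\sigma\le\sqrt m. \tag{1.1}$$

**Theorem 1.2 (Meta-theorem).** There is a randomized algorithm that, given $\alpha$, $\sigma$ and $Y$ as in Model 1.1, runs in time $m\cdot\mathrm{poly}(\log m,1/\alpha)$ and outputs $Z$ with

$$d_{\rm TV}(Z,\;X+W)\le(\alpha\sigma)^{-1/3}.$$

Here $W$ has i.i.d. entries from a $\sigma$-light law $Q$ with mean $-\frac1m\sum_jX_j$. The law $Q$ is determined by $m$, $\sigma$ and the empirical distribution of the entries of $X$. For symmetric noise, a variant of the algorithm achieves the same with a law $Q$ that is instead symmetric about zero.

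Thus the output forgets $\eta$ and keeps the signal. Without symmetry some shift is unavoidable, since a constant can be moved between $X$ and $\eta$. The scale $\sigma$ is optimal up to the logarithmic factor, since Gaussian noise of standard deviation $\Theta(1/\alpha)$ is itself an instance of the model. Because the guarantee is in total variation, it transfers error rates in any norm, exact recovery, tests and confidence sets alike.

Some algorithms rely on the noise being exactly Gaussian. They can be used as well.

**Theorem 1.3 (Gaussian algorithms).** Let $\Omega\subseteq[-1,1]^m$. Suppose that for every $X\in\Omega$, an algorithm $\mathcal A$ on input $X+\mathcal N(0,\sigma^2\mathrm{Id})$ returns a vector within Euclidean distance $\rho$ of $X$ with probability at least $1-\delta$. Let $r$ be the least positive even integer such that $\|X\|_r^r\le\sigma^{r/2}\sqrt m$ on $\Omega$. Then, given $Y$ as in Model 1.1 with $X\in\Omega$, one can compute $\hat X$ with

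$$\min_{t\in\mathbb R}\|\hat X-X-t\mathbf 1\|_2\le O(\rho+\sigma)$$

with probability at least $1-\delta-(\alpha\sigma)^{-1/3}$, using $m^{O(r)}$ time and calls to $\mathcal A$. For symmetric noise the bound holds with $t=0$.

Always $r\le 2+\log m/\log\sigma$. The overhead is polynomial if $\sigma\ge m^{\Omega(1)}$, if $\|X\|_\infty\le m^{-\Omega(1)}$, or if $\|X\|_2^2\le\sigma^{O(1)}\sqrt m$. In the worst case it is $m^{O(\log m/\log\log m)}$.

**Lower bounds.** Both this running time and the shuffling are necessary. The *relative error* of $\hat X$ is $\|\hat X-X\|_2/\|X\|_2$.

**Theorem 1.4.** Assume that exponentially secure pseudorandom generators exist (Assumption 6.1). There is $c>0$ such that the following holds for all large $m$.

(a) For every $\sigma\in[\log m,m^c]$ there is a set $\Omega\subseteq[-1,1]^m$ on which a polynomial-time algorithm has relative error $o(1)$ with probability $0.99$ under noise $\mathcal N(0,\sigma^2\mathrm{Id})$. No algorithm running in time $m^{c\log m/\log\sigma}$ has relative error $1/2$ with probability $1/2$ for all $X\in\Omega$ and all i.i.d. symmetric noise with $\mathbb P[|N_j|\le1]\ge1/2$.

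(b) There is a set $\Omega\subseteq[-1,1]^m$ on which a polynomial-time algorithm has relative error $o(1)$ with probability $0.99$ under every noise with independent centered entries of variance at most $\sqrt m$. No algorithm running in time $\exp(m^c)$ has relative error $1/2$ with probability $1/2$ for all $X\in\Omega$ and all independent, not necessarily identically distributed, symmetric noise with $\mathbb P[|N_j|\le1]\ge1/3$.

In both cases an inefficient estimator has relative error $o(1)$ with high probability.

**Regression with random design.** Here the adversary may fix the noise of each sample in advance.

**Corollary 1.5.** Let $x_1,\dots,x_m$ be i.i.d. from any distribution, and let $f$ be any function with values in $[-1,1]$. Let $\eta$ be independent of the $x_j$, with at least $\alpha m$ entries in $[-1,1]$. From the pairs $(x_j,f(x_j)+\eta_j)$ one can produce in polynomial time, up to total variation $2(\alpha\sigma)^{-1/3}$, a sample of $m$ i.i.d. pairs $(x,f(x)+w)$. The noise $w$ is $\sigma$-light and independent of $x$. It has mean $-\mathbb Ef(x)$, and it can instead be made symmetric if the entries of $\eta$ carry independent uniform signs.

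So any learner for sub-Gaussian label noise yields a learner for oblivious outliers. Remark 5.1 explains how to treat targets of large magnitude.

**Tensor PCA.** The reduction also gives fast rates.

**Corollary 1.6.** Fix an even $p$, and let $m=n^p$ and $\sigma=\log^C(m)/\alpha$. Let $X=\lambda v^{\otimes p}$, where $\|v\|_2=1$, $\lambda\|v\|_\infty^p\le1$ and $\lambda\ge C_p\sigma n^{p/4}$. Under symmetric noise as in Model 1.1, a polynomial-time algorithm finds with high probability a vector $\hat v$ with $\min_\pm\|\hat v\pm v\|_2\le O_p(\sigma\sqrt n/\lambda)$.

Near the threshold this error is $\tilde O(n^{1/2-p/4})$. The relative error bound of [dNNS23] is of order $(n^{p/4}/\alpha\lambda)^{1/2}$, which is only inverse polylogarithmic there.

**Comparison with other results.** The theorem of [dNNS23] allows the noise law to vary with the position, tolerates some adaptive corruptions, and loses no logarithms. Our results do not treat adaptive corruptions, and our exponent $C$ is large. On the other hand, they need no certificate, independence or symmetry. Theorem 1.4(b) shows that position-dependent laws cannot be handled without some assumption like a certificate.

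Entrywise changes of distribution are standard in average-case reductions for signals that take two values [MW15, BBH18]. For a continuous parameter, the closest work is by Lou, Bresler and Pananjady. They use signed kernels and rejection sampling to transform Laplace, Erlang and uniform noise [LBP24], and Gaussian noise [LBP25], into other laws. These reductions are built for a known source law with independent entries. In our setting the noise is unknown, and it cannot even be identified from the data.

## 2 Techniques

**If the noise were known.** Let $\varphi$ be the characteristic function of a noise entry $N$. As in deconvolution [SC90], $e^{\mathrm i\xi(x+N)}/\varphi(\xi)$ is an unbiased estimator of $e^{\mathrm i\xi x}$. Linear combinations over $\xi$ give bounded and nearly unbiased estimators of $x,\dots,x^d$. Substituting them into the Taylor series in $x$ of the density of $\mathcal N(x,\sigma^2)$ gives a signed kernel, in the spirit of [LBP24]. The kernel is nonnegative once $\sigma$ is large compared with the estimators.

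The function $\varphi$ may vanish on large sets at many scales. To bound the estimators we prove a Markov inequality for polynomials with weight $|\varphi|$, with constant $\tilde O(\mathrm{poly}(d)/\alpha)$.

**Deconvolving by the wrong law.** The data do not reveal $\varphi$. They reveal only $\varphi\chi$, where $\chi$ is the characteristic function of the empirical distribution $\mu$ of the signal. We use $\varphi\chi$ in place of $\varphi$ anyway. The resulting error is far too large to ignore, but it commutes with translations in $x$. The output is therefore still $x$ plus a noise whose law does not depend on $x$. That law is a Gaussian deconvolved by $\mu$, and it is sub-Gaussian because $\mu$ is much narrower than $\sigma$.

**Removing dependencies.** We estimate $\varphi\chi$ from a random half of the entries and output pure noise in those positions. On the other half we double the tilt of the kernel. After averaging over the split, every position carries the right amount of signal. The outputs are still dependent, because the noise is drawn without replacement. Since each output depends only weakly on its input, a variant of a bound of Han and Niles-Weed [HN24] shows that this dependence is negligible.

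**The price of exact Gaussianity.** Adding independent samples from $\mu$ makes the noise Gaussian. It is enough to guess $\log m/\log\sigma$ moments of $\mu$, each to $O(\log m)$ bits. For the lower bound we store the seed of a pseudorandom generator in these bits. They can be read through Gaussian noise, while an unknown noise law can cancel them exactly. Using cryptography to separate statistical problems in this way goes back to [DGR99].

## 3 Preliminaries

**Notation.** We write $\phi$ for the standard Gaussian density and $\mathrm{He}_k$ for the Hermite polynomials. Thus $\mathrm{He}_k\phi=(-\partial)^k\phi$ and $\int\mathrm{He}_k^2\phi=k!$, and $\mathrm{He}_k(z)=\mathbb E(z+\mathrm ig)^k$ for standard Gaussian $g$. The $k$-th Taylor coefficient of $\Phi$ at zero is $[t^k]\Phi$. Logarithms are natural. Our reductions use real arithmetic.

**Fact 3.1.** Let $b,g\in\mathbb C^n$ with $\|g\|_\infty\le1$, let $g_{\rm av}$ be the average of the entries of $g$, and let $\pi$ be a uniform permutation. Then

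$$\mathbb P\Big[\Big|\sum_jb_j(g_{\pi(j)}-g_{\rm av})\Big|>8t\|b\|_2\Big]\le16e^{-t^2/2}.$$

Indeed, the entries of a shuffled real vector are negatively associated [JP83], so Hoeffding's inequality holds for nonnegative weights. Split $b$ into four nonnegative parts and $g$ into two real parts.

**Fact 3.2.** If $p_j,p_j'$ are probability densities with $|p_j'-p_j|\le\delta p_j$ for $j\in[m]$, then their products are at total variation distance at most $\delta\sqrt m$.

This follows from $\mathrm{KL}\le\chi^2$ and Pinsker's inequality. The next lemma is proved in Appendix B.

**Lemma 3.3 (Permutation mixtures).** For $j,l\in[n]$ let $p_{jl}$ be probability densities, and let $p_j=\frac1n\sum_lp_{jl}$. If $|p_{jl}-p_j|\le\varepsilon p_j$ with $\varepsilon\le1/6$, then

$$d_{\rm TV}\Big(\mathbb E_\pi\bigotimes_jp_{j\pi(j)},\ \bigotimes_jp_j\Big)\le O(\varepsilon^2).$$

## 4 Meta-theorem

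Let $C_1$ be the absolute constant of Lemma A.1, and set

$$d=\lceil3\log m\rceil,\qquad D=(2d)^{C_1},\qquad n_0=\lceil16D/\alpha\rceil,\qquad \Gamma=\Big\{\frac j{4n_0}:j\in\mathbb Z,\ |j|<n_0\Big\},$$

$$K=\frac{512\,d^2D\log(en_0)}\alpha,\qquad L=4\sqrt{\log m},\qquad\varepsilon=\frac{16LK}\sigma,\qquad\beta=\sqrt{\frac{\log m}m}.$$

Then $K\le(\log m)^{O(1)}/\alpha$ and $\varepsilon\le(\log m)^{O(1)}/(\alpha\sigma)$, with exponents that do not depend on $C$. For large $C$, condition (1.1) gives $|\Gamma|\le m$, $\beta K=o(1)$ and $\beta=o(\alpha)$.

Let $\gamma$ be the density of a standard Gaussian conditioned on $[-L,L]$. On this interval define

$$h_k=\sigma^{-k}(\mathrm{He}_k-\mathbb E_\gamma\mathrm{He}_k),\qquad 1\le k\le d.$$

Since $|\mathrm{He}_k(z)|\le(|z|+\sqrt k)^k$, we have $|h_k|\le2(2L/\sigma)^k$.

**Algorithm 4.1.**

1. Choose $S\subseteq[m]$ uniformly at random, and let $\psi(\xi)=\frac2m\sum_{j\in S}e^{\mathrm i\xi Y_j}$ for $\xi\in\Gamma$. Set $a(0)=1$. For $\xi\ne0$, set $a=\psi$ in the *plain mode* and $a=\operatorname{sign}(\operatorname{Re}\psi)\,|\psi|$ in the *symmetric mode*.

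2. For each $1\le k\le d$, find by linear programming a vector $b_k\in\mathbb C^\Gamma$ with $\|\operatorname{Re}b_k\|_1+\|\operatorname{Im}b_k\|_1\le2K^k$ and
$$\sum_{\xi\in\Gamma}b_{k,\xi}\,a(\xi)(\mathrm i\xi)^l=\mathbf 1_{[l=k]}\qquad(0\le l\le d).\tag{4.1}$$
Put $F(z,y)=\sum_{k=1}^dh_k(z)\operatorname{Re}\sum_\xi b_{k,\xi}e^{\mathrm i\xi y}$. If some program is infeasible, put $F=0$.

3. Independently draw $z_j$ from $\gamma$ for $j\in S$, and from $\gamma\cdot(1+2F(\cdot,Y_j))$ for $j\notin S$. Output $Z=\sigma z$.

We have

$$|F|\le\sum_k\|h_k\|_\infty\|b_k\|_1\le\varepsilon,\tag{4.2}$$

and each $h_k$ has mean zero under $\gamma$. So step 3 uses probability densities, and rejection sampling from $\gamma$ takes $O(m)$ trials in total, except with exponentially small probability.

To describe the output, let $\mu$ be any law on $[-1,1]$ whose characteristic function $\chi$ satisfies

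$$\Big|\frac1m\sum_je^{\mathrm i\xi X_j}-\chi(\xi)\Big|\le4\beta\qquad(\xi\in\Gamma).\tag{4.3}$$

The empirical distribution of $X$ is one such law. Let $M_\mu(t)=\int e^{tx}d\mu(x)$. On the closed unit disc, $\operatorname{Re}M_\mu\ge\cos(1)/e$. Put $M=M_\mu$ in the plain mode and $M(t)=\sqrt{M_\mu(t)}\sqrt{M_\mu(-t)}$ in the symmetric mode. For real $|x|\le2$ define

$$\Phi_x(t)=\frac{e^{tx}}{M(t)},\qquad c_k(x)=[t^k]\Phi_x,\qquad G_x=\sum_{k=1}^dc_k(x)h_k.$$

The function $\Phi_x$ is analytic and bounded by $40$ on the unit disc. Hence the real numbers $c_k(x)$ are at most $40$ in absolute value, and $|G_x|\le\varepsilon$.

In the *ideal experiment*, $S$ and $Y$ are generated as before. Given them, the $z_j$ are independent, with density $\gamma$ for $j\in S$ and density $\gamma\cdot(1+2G_{X_j})$ for $j\notin S$.

**Theorem 4.2.** Run Algorithm 4.1 on Model 1.1, using the symmetric mode only if the noise is symmetric. Then the law of $(S,Y_S,z)$ is within total variation $O(\varepsilon\sqrt{\log m}+1/m)$ of its law in the ideal experiment.

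We need two lemmas. The first makes the linear programs feasible.

**Lemma 4.3 (Weighted Markov inequality).** Let $\varphi$ be the characteristic function of a law with mass at least $\alpha$ on $[-1,1]$. Let $w:\Gamma\to[0,2]$ satisfy $w(0)=1$ and $w\ge0.9|\varphi|-\alpha/4$. If a complex polynomial $q(\xi)=\sum_{k\le d}q_k\xi^k$ satisfies $|q|\,w\le1$ on $\Gamma$, then $|q_k|\le K^k$ for all $k$.

*Proof.* Clearly $|q_0|\le1$. Write $q=q_0+\xi u$, where we may assume $u=c\prod_j(\xi-z_j)$ with $c\neq0$. Let $R=\alpha/(64D\log(en_0))$, so that $K=8d^2/R$, and let $r=R/(4d)$.

Obtain $\tilde u$ from $u$ by moving every root of modulus less than $r$ to the point $r$, and let $B=|\tilde u(0)|$. Expanding the product gives $|q_k|\le B(d/r)^{k-1}$ for $k\ge1$. It is therefore enough to show $B\le8/R$.

Suppose that $B>8/R$. Lemma A.1 gives a set $A\subseteq\Gamma\cap[0,1/4)$ with $|A|\ge n_0/D$ and $|\tilde u|\ge B/2$ on $A-A$. For $|\xi|\ge R$ we have

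$$|u(\xi)|\ge(1-2r/R)^d\,|\tilde u(\xi)|\ge|\tilde u(\xi)|/2.$$

If also $\xi\in A-A$, then $|q(\xi)|\ge B|\xi|/4-1\ge|\xi|/R$. Together with $w\le2$, this gives $w(\xi)\le2R/|\xi|$ for every nonzero $\xi\in A-A$.

Let $s,t$ be independent and uniform in $A$. Each value of $s-t$ has probability at most $1/|A|$, so

$$\mathbb E\,w(s-t)\le\frac D{n_0}\Big(2+2\sum_{j=1}^{n_0-1}\frac{8Rn_0}j\Big)\le\frac\alpha8+\frac\alpha4.$$

On the other hand, let $y$ have characteristic function $\varphi$. Then

$$\mathbb E\,\varphi(s-t)=\mathbb E_y|\mathbb E_se^{\mathrm isy}|^2\ge\alpha\cos^2(1/4).$$

This gives $\mathbb E\,w(s-t)\ge\alpha/2$, a contradiction. ∎

The second lemma says that the densities $\gamma\cdot(1+G_x)$ are essentially translates of each other.

**Lemma 4.4 (Location family).** There is a probability density $q\le2\phi$ with mean $-M'(0)/\sigma$ such that

$$\big\|\gamma\cdot(1+G_x)-q(\cdot-x/\sigma)\big\|_1\le m^{-2}\qquad\text{for all }|x|\le2.$$

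If $M$ is even, then $q$ is even. If $M\equiv1$, then $q=\gamma$.

*Proof.* Let $E_k=(-\partial/\sigma)^k\phi$, so that $\|E_k\|_1\le\sqrt{k!}\,\sigma^{-k}$, and let $p_x=\sum_{k=0}^dc_k(x)E_k$. We have

$$E_j(\cdot-x/\sigma)=\sum_{l\ge0}\frac{x^l}{l!}E_{j+l},\qquad c_k(x)=\sum_{j+l=k}c_j(0)\frac{x^l}{l!}.$$

Therefore

$$p_0(\cdot-x/\sigma)-p_x=\sum_{j\le d,\ j+l>d}c_j(0)\frac{x^l}{l!}E_{j+l}.$$

Since $(j+l)!\le2^{j+l}j!\,l!$, each term has norm at most $40(3\sqrt d/\sigma)^{j+l}$. The sum thus has norm $O(m^{-4})$.

Next write $p_x=\phi\cdot(1+u_x)$. By orthogonality, $\mathbb E_\phi u_x=0$ and $\mathbb E_\phi u_x^2\le1$. Also $G_x=u_x-\mathbb E_\gamma u_x$. The Gaussian measure of $\{|z|>L\}$ is at most $2m^{-8}$, so Cauchy–Schwarz gives

$$|\mathbb E_\gamma u_x|=O(m^{-4}),\qquad\|p_x-\gamma\cdot(1+G_x)\|_1=O(m^{-4}),\qquad\int_{|z|>L}|z\,p_0(z)|\,dz=O(m^{-3}).$$

The first moment of $p_0$ is $c_1(0)/\sigma=-M'(0)/\sigma$. Hence $q(z)=\gamma(z)(1+G_0(z)+\vartheta z)$ has exactly this mean for some $\vartheta=O(m^{-3})$, and it satisfies the claimed bounds. If $M$ is even, then $G_0$ is even and $\vartheta=0$. If $M\equiv1$, then $G_0=0$. ∎

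*Proof of Theorem 4.2.* Let $\varphi$, $\varphi_S$ and $\varphi_{\bar S}$ be the empirical characteristic functions of the noise entries in $[m]$, in $S$ and in the complement $\bar S$. For symmetric noise, Hoeffding's inequality gives $|\operatorname{Im}\varphi|=O(\beta)$ on $\Gamma$ with probability $1-1/m$. We fix signs for which this holds and absorb them into $\eta$.

Let $\mathcal G$ be the event that $m/3\le|S|\le2m/3$ and that, on all of $\Gamma$,

$$\psi=\varphi\chi+O(\beta),\qquad\varphi_S=\varphi+O(\beta),\qquad\varphi_{\bar S}=\varphi+O(\beta).$$

With suitable constants, $\mathbb P[\mathcal G]\ge1-1/m$. For the first relation, Hoeffding's inequality over $S$ compares $\psi$ with $\frac1m\sum_je^{\mathrm i\xi X_j}e^{\mathrm i\xi\eta_{\pi(j)}}$, and then Fact 3.1 and (4.3) apply. The other two relations follow from Fact 3.1.

Condition on $S$ and on the restriction of $\pi$ to $S$. These determine $\mathcal G$ and $F$. Assume that $\mathcal G$ holds. Then

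$$a(\xi)=\varphi(\xi)M(\mathrm i\xi)+O(\beta)\qquad(\xi\in\Gamma).\tag{4.4}$$

In the plain mode this is immediate. In the symmetric mode $M(\mathrm i\xi)=|\chi(\xi)|$. Since $\operatorname{Re}\chi\ge\cos(1/4)$, the signs of $\operatorname{Re}\psi$ and $\operatorname{Re}\varphi$ agree unless $|\varphi|=O(\beta)$. In either case (4.4) follows.

By (4.4), Lemma 4.3 applies to $w=|a|$. So the functional $q\mapsto\mathrm i^{-k}q_k$ is bounded by $K^k\max_\Gamma|qa|$ on polynomials of degree at most $d$. By Hahn–Banach, (4.1) has a solution with $\|b_k\|_1\le K^k$. Thus all the programs are feasible.

For $j\notin S$, let $\bar F_j(z)$ be the average of $F(z,X_j+\eta_l)$ over $l\notin\pi(S)$. That is,

$$\bar F_j=\sum_kh_k\operatorname{Re}\sum_\xi b_{k,\xi}\,\varphi_{\bar S}(\xi)e^{\mathrm i\xi X_j}.$$

By (4.4), and because $4^{-d}\le\beta$,

$$\varphi_{\bar S}(\xi)e^{\mathrm i\xi X_j}=a(\xi)\Phi_{X_j}(\mathrm i\xi)+O(\beta)=a(\xi)\sum_{l=0}^dc_l(X_j)(\mathrm i\xi)^l+O(\beta).$$

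Now (4.1) and (4.2) give $|\bar F_j-G_{X_j}|=O(\varepsilon\beta)$.

Under our conditioning the noise on $\bar S$ is uniformly shuffled. By Lemma 3.3, applied with $8\varepsilon$, the law of $z_{\bar S}$ is within $O(\varepsilon^2)$ of $\bigotimes_{j\notin S}\gamma\cdot(1+2\bar F_j)$. By Fact 3.2, this product is within $O(\varepsilon\beta\sqrt m)$ of $\bigotimes_{j\notin S}\gamma\cdot(1+2G_{X_j})$. The entries $z_S$ are generated in the same way in both experiments. ∎

*Proof of Theorem 1.2.* Let $\mu$ be the empirical distribution of $X$. In the ideal experiment, after averaging over $S$, the $z_j$ are independent with densities $\gamma\cdot(1+G_{X_j})$. Let $Q$ be the law with density $q$ from Lemma 4.4, scaled by $\sigma$. The total error is $O(\varepsilon\sqrt{\log m}+1/m)$, which is at most $(\alpha\sigma)^{-1/3}$ for large $C$. ∎

### 4.1 Exactly Gaussian noise

We now prove Theorem 1.3. We use the plain mode, and $\mu$ is the empirical distribution of $X$.

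Let $\mathcal V$ be the set of laws on $[-1,1]$ with at most $r+1$ atoms whose locations and weights are multiples of $m^{-2}$. Then $|\mathcal V|\le m^{O(r)}$, and $r\le\log m$. For $\nu\in\mathcal V$, obtain $Z^\nu$ from $Z$ by adding an independent sample from $\nu$ to each entry.

**Lemma 4.5 (One guess is correct).** In the ideal experiment there is $\nu\in\mathcal V$, depending only on $X$, such that $Z^\nu$ is within total variation $O(L/\sqrt\sigma)$ of $\mathcal N(X,\sigma^2\mathrm{Id})$.

*Proof.* Let $\delta_j$ be the $j$-th moment of $\nu$ minus that of $\mu$. By Carathéodory's theorem and rounding, some $\nu\in\mathcal V$ has $|\delta_j|\le1/\sqrt m$ for all $j\le r$. For $j>r$, the number $|\delta_j|$ is at most the sum of the two $r$-th moments, which is at most $3\sigma^{r/2}/\sqrt m$. Thus $|\delta_j|\le\sigma^{j/2}/\sqrt m$ for all $j$.

Let $V\sim\nu$ and $|x|\le1$. Since $\mathbb E\,\Phi_{x+V}(t)=e^{tx}+\Phi_x(t)(M_\nu(t)-M_\mu(t))$,

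$$\Big|\mathbb E\,c_k(x+V)-\frac{x^k}{k!}\Big|=\Big|\sum_{j=1}^k\frac{\delta_j}{j!}c_{k-j}(x)\Big|\le\frac{80\,\sigma^{k/2}}{\sqrt m}.$$

Write $G_x^\circ$ for the function $G_x$ in the case $M\equiv1$. It follows that $|\mathbb E\,G_{x+V}-G^\circ_x|=O(L/\sqrt{\sigma m})$.

By Lemma 4.4, the independent variables $Z^\nu_j/\sigma$ have laws within $O(m^{-2})$ of $\gamma\cdot(1+\mathbb E\,G_{X_j+V})$. By the same lemma, $\gamma\cdot(1+G^\circ_{X_j})$ is within $O(m^{-2})$ of $\mathcal N(X_j/\sigma,1)$. Fact 3.2 completes the proof. ∎

Let $\hat X^\nu$ be the output of $\mathcal A$ on $Z^\nu$, clipped to $[-1,1]^m$. We choose among these candidates using the held-out entries. Take $\xi\in\Gamma$ maximizing $|\xi\psi(\xi)|$, and let

$$\Sigma_\nu=\sum_{j\in S}e^{\mathrm i\xi(Y_j-\hat X^\nu_j)}.$$

The *score* of $\nu$ is $|\Sigma_\nu|$, or $|\operatorname{Re}\Sigma_\nu|$ if the noise is symmetric. We return the candidate with the highest score.

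For $T\subseteq[m]$ put $v_T(\nu)=\min_t\sum_{j\in T}(X_j-\hat X_j^\nu-t)^2$. For symmetric noise, fix $t=0$ in this definition.

**Lemma 4.6 (Selection).** In the ideal experiment, with probability $1-O(1/m)$, the selected $\hat\nu$ satisfies $v_{[m]}(\hat\nu)\le O(\min_\nu v_{[m]}(\nu)+\sigma^2)$.

*Proof.* Let $\ell=\log^2m$, so that $\log(|\mathcal V||\Gamma|)=O(\ell)$. Write $\Delta=X-\hat X^\nu\in[-2,2]^m$.

*The held-out entries see the error.* Condition on $z$ and on all candidates. The events $j\in S$ are then independent, with probabilities $1/(2+2G_{X_j}(z_j))\ge1/4$. Apply a Chernoff bound to $\sum_{j\in S}(\Delta_j-t)^2$, whose terms lie in $[0,16]$, and take a union bound over $\nu$ and $t\in[-2,2]\cap\frac1m\mathbb Z$. With probability $1-1/m$,

$$v_{[m]}(\nu)\le O(v_S(\nu)+\ell)\qquad\text{for all }\nu.\tag{4.5}$$

*The score measures the error.* Condition in addition on $S$ and on the set $\pi(S)$. The noise on $S$ is still uniformly shuffled. For every real $t$,

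$$\Sigma_\nu-\varphi_S(\xi)\sum_{j\in S}e^{\mathrm i\xi\Delta_j}=\sum_{j\in S}\big(e^{\mathrm i\xi\Delta_j}-e^{\mathrm i\xi t}\big)\big(e^{\mathrm i\xi\eta_{\pi(j)}}-\varphi_S(\xi)\big).$$

Write $v=v_S(\nu)$. By Fact 3.1, with probability $1-1/m$ this quantity is $O(|\xi|\sqrt{\ell v})$ for all $\nu\in\mathcal V$ and all $\xi\in\Gamma$.

We have $y^2/3\le1-\cos y\le y^2/2$ for $|y|\le1$, and

$$|S|^2-\Big|\sum_{j\in S}e^{\mathrm i\xi\Delta_j}\Big|^2=\sum_{j,l\in S}\big(1-\cos(\xi(\Delta_j-\Delta_l))\big).$$

Hence, with $\theta=|\varphi_S(\xi)|$ and some $\vartheta_\nu\in[1/3,1]$,

$$\mathrm{score}(\nu)=\theta|S|-\vartheta_\nu\,\theta\,\xi^2v+O(|\xi|\sqrt{\ell v}).\tag{4.6}$$

Now assume the event $\mathcal G$ from the proof of Theorem 4.2. For symmetric noise, (4.6) holds with $\theta=|\operatorname{Re}\varphi_S(\xi)|$. Indeed, $\sum_{j\in S}\cos(\xi\Delta_j)=|S|-\vartheta_\nu\xi^2v$, while

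$$\Big|\operatorname{Im}\varphi_S(\xi)\sum_{j\in S}\sin(\xi\Delta_j)\Big|=O(\beta|\xi|\sqrt{mv})=O(|\xi|\sqrt{\ell v}).$$

*Conclusion.* Lemma 4.3, applied to $w=|\varphi|$ and multiples of the polynomial $\xi$, shows that $\max_\Gamma|\xi\varphi(\xi)|\ge1/K$. The chosen frequency therefore has $|\xi|\theta\ge0.9/K-O(\beta)\ge1/(2K)$. Compare the score of $\hat\nu$ with that of any $\nu$, and divide by $\theta\xi^2$. This gives

$$\tfrac13v_S(\hat\nu)-O\big(K\sqrt{\ell\,v_S(\hat\nu)}\big)\le v_S(\nu)+O\big(K\sqrt{\ell\,v_S(\nu)}\big).$$

So $v_S(\hat\nu)\le O(v_S(\nu)+K^2\ell)$. Since $K^2\ell\le\sigma^2$, the claim follows from (4.5). ∎

*Proof of Theorem 1.3.* The estimator depends only on $(S,Y_S,z)$ and on independent coins. By Theorem 4.2 we may analyze it in the ideal experiment. There, Lemma 4.5 provides a candidate within distance $\rho$ of $X$, and Lemma 4.6 applies. The total failure probability is

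$$\delta+O(\varepsilon\sqrt{\log m}+L/\sqrt\sigma+1/m)\le\delta+(\alpha\sigma)^{-1/3}.\qquad∎$$

## 5 Applications

### 5.1 Regression with oblivious outliers

*Proof of Corollary 1.5.* Reorder the pairs by a uniform permutation $\pi$. The reordered points $x_j'=x_{\pi(j)}$ are i.i.d. and independent of $(\pi,\eta)$. Given these points, the labels follow Model 1.1 with $X_j=f(x'_j)$.

Let $\mu$ be the population law of $f(x)$. By Hoeffding's inequality, (4.3) holds with probability $1-1/m$. Apply Theorem 4.2 and Lemma 4.4 with this $\mu$. The resulting noise law depends on $\mu$ but not on the sampled points. ∎

**Remark 5.1 (Targets of large magnitude).** It is enough that the difference between $f$ and a known function is bounded. Suppose that the noise is symmetric and that we know $h$ with $\mathbb P[|f(x)-h(x)|>B]\le m^{-2}$, where $B\ge1$ is a power of two. Apply the corollary to the labels $(y-h(x))/B$ of a fresh batch, and then undo this affine map. The result is a sample of $f$ with $B\sigma$-light noise. If the learner turns such a sample into a new $h$ with $B/2$ in place of $B$, then after $\log_2B$ rounds we reach $\sigma$-light noise. The error probabilities of the rounds add up.

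### 5.2 Tensor PCA with oblivious outliers

*Proof of Corollary 1.6.* The assumptions give $\sigma\le\lambda\le\sqrt m$. By Theorem 1.2 we may work with $Z=\lambda v^{\otimes p}+W$, where $W$ has i.i.d. symmetric $\sigma$-light entries. Standard net bounds [Ver18] show that, with high probability, the square unfolding of $W$ has spectral norm $O(\sigma n^{p/4})$ and $W$ has injective norm $O_p(\sigma\sqrt n)$.

We use unfolding followed by one power step, as in [MR14]. The top left singular vector of the square unfolding of $Z$ is within $0.01$ of $\pm v^{\otimes p/2}$. Reshape it into an $n\times n^{p/2-1}$ matrix. The top left singular vector $u$ of this matrix satisfies $|\langle u,v\rangle|\ge0.9$. Contracting $Z$ with $u^{\otimes(p-1)}$ gives $\lambda\langle u,v\rangle^{p-1}v$ plus a vector of norm $O_p(\sigma\sqrt n)$. Normalizing the result gives $\hat v$. ∎

## 6 Reduction from pseudorandom generators

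**Assumption 6.1.** There are $c_0>0$ and a polynomial-time map $\{0,1\}^n\to\{0,1\}^{n+1}$ such that, for all large $n$, no circuit of size $2^{c_0n}$ distinguishes its output on a uniform seed from uniform with advantage $2^{-c_0n}$.

The algorithms ruled out in this section are Boolean algorithms that read the binary digits of their input. By iteration and a hybrid argument [Gol01], there is $c_1>0$ with the following property. Whenever $m\le T\le2^{c_1n}$, some map $\mathrm{Gen}:\{0,1\}^n\to\{\pm1\}^m$, computable in time $\mathrm{poly}(m,n)$, fools with error $o(1)$ the circuits of size $\mathrm{poly}(T)$ that appear below.

Let $b=1/\log m$. Our signals have the form

$$X=b\,\mathrm{Gen}(s)+H,\qquad\|H\|_\infty\le b^3.\tag{6.1}$$

Knowing $s$ gives relative error $O(b^2)$. The small vector $H$ will encode $s$.

**Lemma 6.2.** Let $s$ be uniform, and let $H,N$ be random with $\|H\|_\infty\le b^3$. Suppose that, given any $s$, the vector $H+N$ is within total variation $o(1)$ of $g+W$. Here $g\sim\mathcal N(0,\mathrm{Id})$, and $W$ is independent of $g$ with a law that does not depend on $s$. If $m\le T\le2^{c_1n}$, then no algorithm running in time $T$ on $X+N$ has relative error $1/2$ with probability $1/3$.

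*Proof.* Suppose that such an algorithm exists. Given $U\in\{\pm1\}^m$, run it on $bU+g+W$, and accept if $\|\hat X-bU\|_2\le0.7b\sqrt m$. For $U=\mathrm{Gen}(s)$, this test accepts with probability at least $1/3-o(1)$.

Now let $U$ be uniform. Acceptance implies $\langle\hat X/\|\hat X\|_2,U\rangle\ge\sqrt{m/2}$. If the input were $g+W$, this would have probability at most $e^{-m/4}$. The likelihood ratio of $bU+g$ against $g$ has second moment $e^{b^2m}$. By Cauchy–Schwarz, the test accepts with probability at most $e^{(b^2-1/4)m/2}=o(1)$. Fixing $g$, $W$ and the coins gives a circuit that breaks the generator. ∎

### 6.1 Identically distributed noise

*Proof of Theorem 1.4(a).* Let

$$k_0=\Big\lfloor\frac{\log m}{100\log\sigma}\Big\rfloor,\qquad j_0=\Big\lfloor\frac{\log_2m}{10}\Big\rfloor,\qquad n=k_0j_0,\qquad h=\frac{b^3}{nk_0}\ge\sigma^{-6}.$$

For small $c$ we have $n=\Theta(\log^2m/\log\sigma)$, and $T=m^{c\log m/\log\sigma}$ satisfies $m\le T\le2^{c_1n}$.

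For $k\in[k_0]$, $j\in[j_0]$ and $e\in\{0,1\}$, let $\nu^e_{kj}$ put mass

$$4^{-k}\binom{2k}l\big(1+e\,2^{-j}(-1)^l\big)$$

at the point $h(l-k)$, for $0\le l\le2k$. This is a symmetric probability law. By the formula for the $2k$-th finite difference, $\nu^1_{kj}$ and $\nu^0_{kj}$ have the same moments of order less than $2k$. Their $2k$-th moments differ by $2^{-j}g_k$, where $g_k=(2k)!(h/2)^{2k}\ge\sigma^{-12k}/2$.

Index the bits of $s$ by the pairs $(k,j)$. Each entry of $H$ is an independent sum of one sample from each $\nu_{kj}^{s_{kj}}$. Each entry of $N$ is an independent sum of a standard Gaussian and one sample from each $\nu_{kj}^{1-s_{kj}}$. Given $s$, the noise is i.i.d. and symmetric, with mass at least $1/2$ on $[-1,1]$. The law of $H+N$ does not depend on $s$, so Lemma 6.2 applies.

It remains to decode $s$ from $Z=X+\mathcal N(0,\sigma^2\mathrm{Id})$. Let $m_k(s)=\mathbb E[(b+H_1)^{2k}\mid s]$. Let $s^{<k}$ be $s$ with rows $k,\dots,k_0$ set to zero. The moment identities above give

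$$m_k(s)=m_k(s^{<k})+g_k\sum_js_{kj}2^{-j}.$$

The value $m_k(s^{<k})$ can be computed from the earlier rows. So estimates of the $m_k(s)$ with errors below $g_k2^{-j_0-1}$ reveal the rows of $s$ one by one.

Fix $s$. Since $H_l$ is symmetric, the variables $\sigma^{2k}\mathrm{He}_{2k}(Z_l/\sigma)$ for $l\in[m]$ all have mean $m_k(s)$. They are independent, and their second moments are at most $(1+4\sigma\sqrt k)^{4k}\le\sigma^{8k}$. By Chebyshev's inequality, their average misses the required accuracy with probability at most $16\sigma^{32k_0}m^{-4/5}\le16m^{-0.48}$. A union bound over $k$ shows that decoding succeeds with probability $1-o(1)$.

Let $\Omega$ be the set of vectors (6.1) on which the decoder returns $s$ with probability at least $0.99$. The random signal lies in $\Omega$ with probability $1-o(1)$. An algorithm as in the statement would therefore contradict Lemma 6.2. ∎

### 6.2 Noise that depends on the position

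*Proof of Theorem 1.4(b).* Let $n=\lfloor m^{1/10}\rfloor$, and split $[m]$ into $n$ nearly equal blocks. Let $\Omega$ consist of the vectors (6.1) whose average over block $j$, multiplied by $(-1)^{s_j}$, is at least $b^3/4$ for every $j$. Under independent centered noise of variance at most $\sqrt m$, the signs of the block averages reveal $s$ except with probability $O(m^{-0.3}b^{-6})$, by Chebyshev's inequality.

Independently for each position $l$ in block $j$, let $H_l=(-1)^{s_j}b^3$ with probability $2/3$, and let $H_l$ take the opposite value otherwise. By pseudorandomness, all block averages of $\mathrm{Gen}(s)$ are at most $m^{-1/4}$ in absolute value with probability $1-o(1)$. Hence $X\in\Omega$ with probability $1-o(1)$.

If $H_l$ takes its less likely value, let $N_l\sim\mathcal N(0,1)$. Otherwise let $N_l\sim\frac12\mathcal N(0,1)+\frac12\mathcal N(0,m^4)$. Given $s$ and $H$, these entries are independent and symmetric, with mass at least $1/3$ on $[-1,1]$. Given only $s$, the entries of $H+N$ are independent, and each is within total variation $m^{-2}$ of

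$$\tfrac13\mathcal N(b^3,1)+\tfrac13\mathcal N(-b^3,1)+\tfrac13\mathcal N(0,m^4).$$

Lemma 6.2 now gives the lower bound.

Finally, in both parts of the theorem the convex hull of $\Omega$ has Gaussian complexity at most $b\sqrt{2nm}+b^3m=O(b^3m)$. By [dNNS23, Theorem 4.1], for constant $\alpha$ the Huber minimizer over the closure of this hull has squared error $O(b^3m)=o(\|X\|_2^2)$ with high probability. ∎

## A Difference sets on which a polynomial is large

The proof below combines a covering argument in the style of Cartan's lemma (see [Lev96]) with a form of Mandelbrot's fractal percolation, at scales adapted to the roots.

**Lemma A.1.** There is an absolute constant $C_1$ such that the following holds. Let $u$ be a complex polynomial of degree at most $d$, where $d\ge1$, and let $T\subset\mathbb R$ be finite. Then some $A\subseteq T$ with $|A|\ge(2d)^{-C_1}|T|$ satisfies $|u(s-t)|\ge|u(0)|/2$ for all $s,t\in A$.

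*Proof.* We may assume $u(\xi)=\prod_{k=1}^d(1-\xi/z_k)$. Call $\xi\in\mathbb R$ *bad* if $|u(\xi)|<1/2$. Define

$$\omega(r)=\sum_k\min(1,r/|z_k|),\qquad\omega_\ell=\tfrac12(5/4)^\ell.$$

Let $J$ be the largest index with $\omega_J<d$, so that $J+1=O(\log2d)$. For $0\le\ell\le J$ define $\rho_\ell$ by $\omega(\rho_\ell)=\omega_\ell$, and put $\rho_{J+1}=\infty$. Then $\omega(r)\le\omega_{\ell+1}$ whenever $r\le\rho_{\ell+1}$. If $|\xi|\le\rho_0$, then $|u(\xi)|\ge1-\omega(|\xi|)\ge1/2$, so $\xi$ is not bad.

For $0\le j\le\ell\le J$, a set has *type $(j,\ell)$* if it has diameter at most $\rho_j$ and lies in $\{\rho_\ell\le|\xi|<\rho_{\ell+1}\}$. Let $K_1=3e^{10}$.

**Step 1: the bad points can be covered using at most $K_1^{\ell-j+1}$ sets of each type $(j,\ell)$.**

Fix $\ell$. The points of this annulus with $|\xi|\le e^{10}\rho_\ell$ are covered by $2e^{10}$ sets of type $(\ell,\ell)$. So consider a point with $R=|\xi|\in(e^{10}\rho_\ell,\rho_{\ell+1})$. For every $z\ne0$,

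$$\log|1-\xi/z|\ge\int_0^R\min\Big(1,\frac r{|z|}\Big)\frac{dr}r-4\min\Big(1,\frac R{|z|}\Big)-\log^+\frac R{2|\xi-z|}.$$

There are three cases.

- If $|z|\le R$, the right side is at most $\log(R/|z|)-3+\log(2|\xi-z|/R)$.
- If $R<|z|\le2R$, it is at most $-3/2+\log(4|\xi-z|/|z|)$.
- If $|z|>2R$, it is at most $-3R/|z|\le\log(1-R/|z|)$.

Each of these bounds is at most the left side. Let $\lambda(r)$ be the number of roots within distance $r$ of $\xi$. Summing over the roots gives

$$\log|u(\xi)|\ge\int_0^R\omega(r)\frac{dr}r-4\omega(R)-\int_0^{R/2}\lambda(r)\frac{dr}r.\tag{A.1}$$

A root within distance $R/2$ of $\xi$ contributes at least $2/3-2e^{-10}\ge1/2$ to $\omega(R)-\omega(\rho_\ell)$, and this difference is at most $\omega_\ell/4$. Hence $\lambda(r)\le\omega_\ell/2\le\omega(r)/2$ for $\rho_\ell\le r\le R/2$.

Call $\xi$ *$j$-heavy* if $\lambda(\rho_j)>\omega_j/3$. Suppose that $\xi$ is not $j$-heavy for any $j\le\ell$. Then $\lambda(\rho_0)=0$, and for $1\le j\le\ell$ and $\rho_{j-1}<r\le\rho_j$ we have $\lambda(r)\le\omega_j/3\le\omega(r)/2$. Now (A.1) gives

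$$\log|u(\xi)|\ge\tfrac12\omega_\ell\log(R/\rho_\ell)-5\omega_\ell\ge0.$$

So every remaining bad point is $j$-heavy for some $j\le\ell$.

Among the $j$-heavy points in this range, take a maximal set with pairwise distances greater than $2\rho_j$. The discs of radius $\rho_j$ around them are disjoint. Each contains more than $\omega_j/3$ roots, all of modulus less than $2\rho_{\ell+1}$, and there are at most $2\omega_{\ell+1}$ such roots. The set therefore has at most $6(5/4)^{\ell-j+1}$ points. By maximality, $24(5/4)^{\ell-j+1}$ sets of type $(j,\ell)$ cover the $j$-heavy points. This completes Step 1.

**Step 2: a random set avoids bad differences.**

For each level $0\le k\le J$, partition $\mathbb R$ into half-open cells of length $\rho_k$. Declare each cell *open* independently with probability $p=1/(4K_1)$. A point of $T$ is *alive* if all $J+1$ of its cells are open. Let $A$ be the set of alive $t$ such that $s-t$ is not bad for any alive $s$. Then $A-A$ contains no bad point.

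Fix $t\in T$ and condition on its being alive. For a covering set $I$ of type $(j,\ell)$, let $E_I$ be the event that $t+I$ contains an alive point. At each level $k\in[j,\ell]$, the set $t+I$ meets at most two cells, and neither of them contains $t$. Hence $\mathbb P[E_I]\le(2p)^{\ell-j+1}$. By Step 1,

$$\sum_I\mathbb P[E_I]\le\sum_{\ell\le J}\sum_{j\le\ell}2^{-(\ell-j+1)}\le J+1.$$

The events $E_I$ are increasing in the set of open cells. By Harris's inequality [Har60], none of them occurs with probability at least $\prod_I(1-\mathbb P[E_I])\ge4^{-(J+1)}$. Therefore

$$\mathbb E|A|\ge(p/4)^{J+1}|T|\ge(2d)^{-C_1}|T|.\qquad∎$$

## B Permutation mixtures

Han and Niles-Weed [HN24] prove a bound of this kind when $p_{jl}$ does not depend on $j$. We use their orthogonal expansion and bound its terms directly.

*Proof of Lemma 3.3.* Write $p_{jl}=(1+g_{jl})p_j$. Then $|g_{jl}|\le\varepsilon$, $\sum_lg_{jl}=0$ and $\int g_{jl}\,p_j=0$. The likelihood ratio of the mixture against the product is $\sum_{T\subseteq[n]}U_T$, where

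$$U_T(z)=\mathbb E_\pi\prod_{j\in T}g_{j\pi(j)}(z_j).$$

These functions are orthogonal under the product law. Also $U_\emptyset=1$, and $U_T=0$ when $|T|=1$.

Fix $z$ and a set $T$ of size $k\ge2$. The indicator that $(l_j)_{j\in T}$ are distinct equals the determinant of the matrix $(\mathbf 1_{[l_j=l_{j'}]})_{j,j'\in T}$. Expanding this determinant gives

$$k!\binom nkU_T=\sum_{\tau\in\mathrm{Sym}(T)}\operatorname{sgn}(\tau)\prod_{\text{cycles }\mathcal C\text{ of }\tau}\ \sum_{l=1}^n\prod_{j\in\mathcal C}g_{jl}(z_j).$$

A permutation with a fixed point contributes zero. Any other contributes at most $\varepsilon^kn^{\#\text{cycles}}$ in absolute value. By the exponential formula, for $0<t\le1/2$,

$$\binom nk|U_T|\le\varepsilon^k\,[x^k]\exp\Big(n\sum_{l\ge2}\frac{x^l}l\Big)\le\varepsilon^kt^{-k}e^{nt^2}.$$

For $t=\frac12\sqrt{k/n}$, the right side is at most $(3\varepsilon)^k(n/k)^{k/2}\le(3\varepsilon)^k\binom nk^{1/2}$. Hence the $\chi^2$-divergence is at most $\sum_{k\ge2}(3\varepsilon)^{2k}=O(\varepsilon^4)$, and the total variation distance is $O(\varepsilon^2)$. ∎
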